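# Hyper-Minrank as a Converse for Nonlinear Multi-Sender Index Codes of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalesi and Elia showed that the hyper-minrank $h$ is the optimal length of a binary scalar *linear* multi-sender index code. Unrestricted codes can be superpolynomially shorter. We prove that, over every fixed finite field including $\mathbb F_2$, hyper-minrank remains a converse up to a polynomial for all codes whose encoders have bounded degree. If such a code has length $\ell$ and degree $d$, and each of the $K$ receivers beats a blind guess by a constant using an arbitrary decoder, then $h\le O(\ell+\log K)^{c(d)}$. When $d$ is a power of the characteristic, the exponent cannot be smaller than $d$. When $d$ is below the characteristic, we obtain $h=O_d(\ell(\ell+\log K)^{d-1})$. The exact bound $\ell\ge h$ holds for all zero-error codes of degree at most $d$ if and only if $d=1$, or $d=2$ and the field has odd order. Finally, in characteristic $p\ge d$ and at any block length, degree-$d$ encoders with vanishing error exceed the vector linear symmetric capacity by at most $6\log_p d$.

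## I. Introduction

The *index-coding problem* of Birk and Kol [2] asks how short a broadcast can be when the receivers already hold some of the messages. Bar-Yossef *et al.* [3] identified the optimal scalar linear length with the *minrank* of the side-information graph. In the *multi-sender* problem of Ong, Ho and Lim [4], each sender stores only part of the library. Capacity bounds for this setting appear in [7], and rank formulations for linear codes appear in [5], [6].

*a) Linear multi-sender codes.* Khalesi and Elia [1] represent an instance by a hypergraph $\mathcal G$. Their main theorem states that the shortest binary scalar linear code has length $\operatorname{hyper\text{-}minrank}(\mathcal G)$. Kim and No [6] give a corresponding fitting-matrix theorem over $\mathbb F_q$. Both converses assume linear encoders.

*b) Nonlinear codes.* Some assumption is necessary. Lubetzky and Stav [8] found single-sender instances with minrank $K^{1-o(1)}$ and binary nonlinear codes of length $K^{o(1)}$. For one sender, the minrank converse is known to extend to linear and certain semi-linear *decoders* [3]. We know of no earlier extension to nonlinear *encoders* with arbitrary decoders on general instances, even for one sender. Polynomial encoders have been studied in secret sharing [10].

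**Our results (from linear to polynomial encoders).** We allow encoders of any fixed degree $d$ and place no restriction on the decoders. We turn every such code into a zero-error linear code of length polynomial in $\ell+\log K$, and the conversion respects the storage constraints.

The main tool expresses a biased polynomial exactly through its differences along a random subspace. Green and Tao [11] and Kaufman and Lovett [12] proved that bias forces a polynomial to be a function of few polynomials of lower degree. Polynomial bounds in characteristic above $d$ are due to Janzer [13] and Milićević [14]. Differences along a random subspace are used for approximation in [15]. Our application needs an exact identity, polynomial bounds in every characteristic, and one subspace for all receivers. We prove such a statement in the Appendix.

**Summary of main contributions:**

- **A converse for every field and degree.** Theorem 1 bounds the hyper-minrank by a polynomial in $\ell+\log K$ for codes of fixed degree over a fixed field. Separations as large as that of [8] therefore require unbounded degree.
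- **Degree below the characteristic.** Theorem 2 gives an explicit bound with exponent $d$. Its case $d=1$ is the converse of [1].
- **Exact optimality.** Theorem 3 retains $\ell\ge h$ for zero-error codes with affine decoders, and for zero-error quadratic codes in odd characteristic. Theorem 4 treats large characteristic and arbitrary block length.
- **Tightness.** Theorem 5 shows that a polynomial loss is unavoidable in Theorem 1, and that Theorem 2 is tight when the decoding advantage is exponentially small.

**Paper organization.** Section II sets up the model and proves Theorem 1. Section III gives the sharper converses, Section IV studies tightness, and Section V concludes. The Appendix proves Lemma 3.

*Notations.* The field $\mathbb F_q$ has characteristic $p$, and $\log$ is binary. We write $e_p(u)=e^{2\pi iu/p}$, $\chi=e_p\circ\operatorname{Tr}$ and $\Delta_xP(z)=P(z+x)-P(z)$. The $j$th standard basis vector is $\mathbf e_j$. Random vectors are uniform.

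## II. Problem Formulation and a Converse for Polynomial Codes

An instance $\mathcal G$ has messages $x\in\mathbb F_q^K$. Sender $n\in[N]$ stores the messages indexed by $\mathcal M_n$, and these sets cover $[K]$. Receiver $k$ wants $x_k$ and knows $x_{\mathcal R(k)}$, where $k\notin\mathcal R(k)$. Put $\mathcal U_k=[K]\setminus\mathcal R(k)$, and let $W_k$ be the space of vectors supported on $\mathcal U_k$.

**Definition 1 (Hyper-minrank).** Matrices $\mathbf A_1,\dots,\mathbf A_N\in\mathbb F_q^{K\times K}$ *fit* $\mathcal G$ if the columns of $\mathbf A_n$ outside $\mathcal M_n$ vanish and, for every $k$, row $k$ of $\sum_n\mathbf A_n$ agrees with $\mathbf e_k$ on $\mathcal U_k$. The minimum of $\sum_n\operatorname{rank}\mathbf A_n$ over all fittings is denoted by $h_q(\mathcal G)$.

For $q=2$ this is the hyper-minrank of [1]. An odd number of demand hyperedges gives a diagonal sum of one. Coupled hyperedges give exactly the patterns in which an unknown, unwanted message occurs at an even number of senders.

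**Definition 2 (Polynomial code).** A code of *length* $\ell\ge1$ consists of functions $E=(E_1,\dots,E_\ell):\mathbb F_q^K\to\mathbb F_q^\ell$, each depending on the messages of one sender, and arbitrary decoders $D_k$. It has *degree* $d$ if every $E_i$ is a polynomial of total degree at most $d$. It has *advantage* $q^{-r}$ if
$$\Pr_x\big[D_k(E(x),x_{\mathcal R(k)})=x_k\big]\ge \tfrac1q+q^{-r}\qquad\text{for all }k.$$

Every zero-error code has advantage $q^{-1}$. We call a vector *local* if its support lies in some $\mathcal M_n$.

**Lemma 1.** *Suppose that, for each $k$, some linear combination of $t$ fixed local vectors agrees with $\mathbf e_k$ on $\mathcal U_k$. Then $h_q(\mathcal G)\le t$.*

*Proof.* Assign each vector to a sender that stores its support. Let row $k$ of $\mathbf A_n$ be the part of the $k$th combination that is assigned to sender $n$. ∎

Conversely, sending row bases of the $\mathbf A_n$ gives a zero-error linear code of length $h_q(\mathcal G)$, as in [1], [6]. We now state the main result.

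**Theorem 1.** *For every $q$ and $d$ there are constants $c=c(d)$ and $C=C(q,d)$ with the following property. If $\mathcal G$ has a code over $\mathbb F_q$ of degree $d$, length $\ell$ and advantage $q^{-r}$, then*
$$h_q(\mathcal G)\le\big(C(\ell+r+\log K)\big)^{c}.$$

The proof uses two lemmas. For $P:\mathbb F_q^K\to\mathbb F_q$, define
$$b_k(P)=\mathbb E_x\big|\mathbb E_{w\in W_k}\chi(P(x+w))\big|.$$

**Lemma 2.** *If a code has advantage $q^{-r}$, then for each $k$ there are $\lambda\in\mathbb F_q^\ell$ and $\mu\ne0$ with $b_k(\lambda\cdot E-\mu x_k)\ge q^{-\ell-r}$.*

*Proof.* We have $\Pr[D_k=x_k]-1/q=q^{-1}\sum_{\mu\ne0}\mathbb E\chi(\mu D_k-\mu x_k)$. Hence one of these expectations has modulus at least $q^{-r}$.

For each value of the side information, expand $\chi(\mu D_k)$ in the characters of $\mathbb F_q^\ell$. The coefficients have modulus at most one, so $q^{-r}\le\sum_\lambda b_k(\lambda\cdot E-\mu x_k)$. ∎

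**Lemma 3.** *There are $c_0=c_0(d)$ and $C_0=C_0(p,d)$ such that the following holds. Let $s\ge1$, and let $P:\mathbb F_p^n\to\mathbb F_p$ have degree at most $d$ and satisfy $|\mathbb E e_p(P)|\ge2^{-s}$. Let $\mathcal X$ be spanned by $m\ge(C_0s)^{c_0}$ independent random vectors. With probability at least $1-d2^{-s}$, the function $P$ equals a polynomial of degree at most $d!$ in the functions $\Delta_xP$, $x\in\mathcal X$.*

*Proof of Theorem 1.* Write $q=p^a$ and regard $\mathbb F_q^K$ as an $\mathbb F_p$-space. Let $f_1,\dots,f_{a\ell}$ be the $\mathbb F_p$-coordinates of the transmitted symbols. They have degree at most $d$ over $\mathbb F_p$. Put
$$s=\max\{2(\ell+r)\log q,\ \log(2dK)\},\qquad m=\lceil(C_0s)^{c_0}\rceil .$$

**Step 1 (A biased polynomial for each receiver).** Take $\lambda,\mu$ from Lemma 2 and set $P_k=\operatorname{Tr}(\lambda\cdot E-\mu x_k)$. Let $\pi$ be the projection that sets the coordinates in $\mathcal U_k$ to zero. Then
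$$\mathbb E_{w\in W_k}\mathbb E_x\,e_p\big(P_k(x)-P_k(\pi x+w)\big)=\mathbb E_x\big|\mathbb E_{w\in W_k}e_p(P_k(x+w))\big|^2\ge2^{-s}.$$
So for some $w$, the polynomial $Q_k(x)=P_k(x)-P_k(\pi x+w)$ satisfies the hypothesis of Lemma 3. By a union bound, one subspace $\mathcal X$ of dimension at most $m$ satisfies the conclusion for every $Q_k$. Fix such an $\mathcal X$.

**Step 2 (The linear code).** Consider the local vectors
$$\big(f_i(x+\omega\mathbf e_j)-f_i(x)\big)_{j\in[K]},\qquad i\in[a\ell],\ \omega\in\mathbb F_q,\ x\in\mathcal X.\tag{1}$$
For fixed $i$ and $\omega$, the entries are polynomials of degree at most $d-1$ in the coordinates of $x\in\mathcal X$. Hence the $\mathbb F_p$-span $\Psi$ of these vectors has dimension at most $u=aq\ell(m+1)^{d-1}$.

Choose a basis of $\Psi$ among the vectors (1). Let $\mathcal B$ consist of all entrywise products of between $1$ and $d!$ basis vectors, with repetition allowed. A product is supported inside the support of each factor, so it is local. Also, $|\mathcal B|\le(u+1)^{d!}$.

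**Step 3 (Decoding).** Fix $k$ and choose $\omega$ with $\operatorname{Tr}(\mu\omega)=1$. By Step 1,
$$Q_k=\Gamma(F_1,\dots,F_v),\qquad F_i=\Delta_{x^i}Q_k,\quad x^i\in\mathcal X,\quad \deg\Gamma\le d!.$$
For $j\in\mathcal U_k$ we have $\Delta_{\omega\mathbf e_j}Q_k=\Delta_{\omega\mathbf e_j}P_k$. The linear term $\operatorname{Tr}(\mu x_k)$ disappears from second differences. Hence there are $\psi_0,\dots,\psi_v\in\Psi$ such that, for all $j\in\mathcal U_k$,
$$Q_k(\omega\mathbf e_j)-Q_k(0)=\psi_0(j)-\mathbf e_k(j),\qquad F_i(\omega\mathbf e_j)-F_i(0)=\psi_i(j).$$
Therefore, on $\mathcal U_k$,
$$\mathbf e_k(j)=\psi_0(j)+\Gamma\big((F_i(0))_i\big)-\Gamma\big((F_i(0)+\psi_i(j))_i\big).$$
The right side is a polynomial in $\psi_0(j),\dots,\psi_v(j)$ of degree at most $d!$, with no constant term and with coefficients independent of $j$. It is thus the $j$th entry of a fixed vector in the span of $\mathcal B$. Lemma 1 gives $h_q(\mathcal G)\le(u+1)^{d!}$. ∎

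**Corollary 1.** *Fix $q$ and $d$, and let each receiver know each other message independently with probability $1/2$. With probability $1-o(1)$, for every sender placement, every code of degree $d$ and constant advantage has length $K^{\Omega_d(1)}$.*

*Proof.* Golovnev, Regev and Weinstein [9] show that this random digraph has minrank $\Omega(K/\log K)$ over any fixed finite field, with probability $1-o(1)$. Since $\sum_n\mathbf A_n$ fits the digraph, $h_q$ is at least its minrank. Apply Theorem 1. ∎

## III. Sharper Converses

### A. Degree Below the Characteristic

**Theorem 2.** *Let $d<p$. If $\mathcal G$ has a code over $\mathbb F_q$ of degree $d$, length $\ell$ and advantage $q^{-r}$, then*
$$h_q(\mathcal G)\le\ell\binom{m+d-1}{d-1},\qquad m=\big\lfloor3^{d-1}d!\,(\ell+r)+\log_qK\big\rfloor+1.$$

*Proof.* **Step 1 (Cancelling one degree).** For $2\le j\le d$, we claim that there are signs $\eta_i=\pm1$ and scalars $c_i\in\mathbb F_p$, $i\in[3j]$, with
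$$\sum_i\eta_ic_i^j=0,\qquad\sum_i\eta_ic_i\ne0.$$
There are at least $1+(p-1)/j$ distinct $j$th powers. By the Cauchy–Davenport inequality, every $y\in\mathbb F_p$ can therefore be written as $\sum_{i=1}^jc_i^j$.

If the claim failed, $\varphi(y)=\sum_{i=1}^jc_i$ would be well defined and additive, with $\varphi(1)=1$. Then $c^j=\varphi(c^j)=c$ for all $c\in\mathbb F_p$. This is impossible because $1<j<p$.

For independent random $y_i\in\mathbb F_q^K$, define
$$(T_jP)(z)=\sum_{i=1}^{3j}\eta_iP(c_iz+y_i).$$
This operator takes polynomials of degree at most $j$ to polynomials of degree at most $j-1$.

**Step 2 (Bias survives).** Replace each $y_i$ by $y_i+w_i$, with independent random $w_i\in W_k$. This leaves the distribution unchanged. Moving the average over the $w_i$ inside the absolute value gives
$$\mathbb E_y\,b_k(T_jP)\ge\mathbb E_{x,y}\prod_i\big|\mathbb E_{w\in W_k}\chi(P(c_ix+y_i+w))\big|=b_k(P)^{3j}.$$
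Let $T=T_2\cdots T_d$, and let $y$ collect all its shifts. For the polynomial $P=\lambda\cdot E-\mu x_k$ of Lemma 2, Jensen's inequality yields
$$\mathbb E_y\,b_k(TP)\ge\beta:=q^{-3^{d-1}d!(\ell+r)}.$$

Each $TE_i$ is affine. Its linear part $v_i(y)$ is supported in the storage set of the sender of $E_i$, and has degree at most $d-1$ in $y$. The linear part of $TP$ is $\sum_i\lambda_iv_i(y)-\mu'\mathbf e_k$, where $\mu'\neq0$. Now $b_k(TP)$ equals one if this vector vanishes on $\mathcal U_k$, and zero otherwise. So at least a fraction $\beta$ of all $y$ make it vanish there. Call these $y$ *good* for $k$.

**Step 3 (Sampling).** Put $y(t)=y^0+\sum_{a=1}^mt_ay^a$, with independent random $y^a$. The points $y(t)$, $t\in\mathbb F_q^m$, are pairwise independent. By Chebyshev's inequality, the probability that none is good for $k$ is at most $1/(\beta q^m)<1/K$.

Fix a choice containing a good point for every $k$. For each $i$, the vectors $v_i(y(t))$ span a space of dimension at most $\binom{m+d-1}{d-1}$. Lemma 1 completes the proof. ∎

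### B. Exact Optimality

Part (a) below extends a single-sender result of [3]. Part (b) uses the midpoint argument known from the quadratic case of the Jacobian problem [26].

**Theorem 3.** *A zero-error code satisfies $\ell\ge h_q(\mathcal G)$ in each of the following cases:*

*(a) the encoders are arbitrary, and each decoder is affine in the received symbols for every fixed value of its side information;*

*(b) $q$ is odd and the code has degree $2$, with arbitrary decoders.*

*Proof.* (a) Write $D_k(y,0)=\lambda\cdot y+\lambda_0$. Correct decoding of $0$ and of $\mathbf e_j$, $j\in\mathcal U_k$, gives $\lambda\cdot(E(\mathbf e_j)-E(0))=\mathbf e_k(j)$. Apply Lemma 1 to the local vectors $(E_i(\mathbf e_j)-E_i(0))_j$.

(b) Let $\mathbf A$ be the linear part of $E$. Its rows are local, and $E(z)-E(-z)=2\mathbf Az$. If $z\in W_k$ and $\mathbf Az=0$, receiver $k$ cannot distinguish $z$ from $-z$, so $z_k=0$. Thus the functional $z_k$ on $W_k$ is a combination of the rows of $\mathbf A$, and Lemma 1 applies. ∎

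### C. Large Characteristic and Arbitrary Block Length

Now let each message lie in $\mathbb F_q^L$. Let $C_{\rm lin}$ be the supremum of $L/\ell$ over zero-error $\mathbb F_q$-linear codes. Entropies are measured in $q$-ary units. Comparing entropy with Jacobian rank is an idea of Dvir, Gabizon and Wigderson [21].

**Theorem 4.** *Let $2\le d\le p$. A code of degree $d$ and any block length $L$, in which each receiver errs with probability at most $\epsilon$, satisfies*
$$(1-\epsilon)L/\ell\le C_{\rm lin}+6\log_pd.$$
*If $L=1$, $\epsilon=0$, $p>d^{5\ell}$ and $q>K\ell d$, then $\ell\ge h_q(\mathcal G)$.*

*Proof.* Put $\theta=\ell\log_pd$. We use three standard consequences of Bézout's inequality [22]:

- The components of a set defined by $\ell$ equations of degree at most $d$ have total degree at most $d^\ell$.
- Passing to the closure of a linear projection does not increase degree.
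- A variety of dimension $t$ and degree $\delta$ has at most $\delta q^t$ points over $\mathbb F_q$.

Let $f:\mathbb F_q^\nu\to\mathbb F_q^\ell$ have degree at most $d$. Denote its transcendence degree by $t$, its generic Jacobian rank by $\rho$, and its Jacobian rank at $x$ by $\rho(x)$.

**Step 1 (Upper bound on entropy).** Projecting the graph of $f$ shows that $H(f)\le t+\theta$. Complete $t$ algebraically independent components of $f$, using coordinate functions, to a transcendence basis $g$ of $\mathbb F_q(x)$.

Suppose that $\delta$ polynomials $b_i$ are linearly independent over $\mathbb F_q(g)$. The products $b_ig^\alpha$ with $\sum_j\alpha_j\deg g_j\le T$ are then independent over $\mathbb F_q$ and have degree at most $T+O(1)$. Counting them as $T\to\infty$ gives $\delta\le\prod_j\deg g_j$. Thus $[\mathbb F_q(x):\mathbb F_q(g)]\le d^\ell$.

The module of differentials of this extension has dimension at least $t-\rho$. A differential basis is a $p$-basis [24, Thm. 26.5], so the extension has degree at least $p^{t-\rho}$. Hence $t\le\rho+\theta$, and
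$$H(f)\le\rho+2\theta.\tag{2}$$

**Step 2 (Lower bound on entropy).** Points of a fibre with $\rho(x)=i$ lie on components of dimension at most $\nu-i$. So $\Pr[f=y,\ \rho(x)=i]\le d^\ell q^{-i}$. Since $H(\rho(x))\le\log_q(\ell+1)\le\theta$, we get
$$H(f)\ge\mathbb E\rho(x)-2\theta.\tag{3}$$

**Step 3 (Linearization).** Let $\rho_k$ and $\rho_k'$ be the generic ranks of the Jacobian of $E$ with respect to the messages in $\mathcal U_k$ and in $\mathcal U_k\setminus\{k\}$. A nonzero minor of size $\rho'_k$ of the second matrix vanishes at each point to order at least the drop in rank there.

By the multiplicity Schwartz–Zippel lemma [23], the average vanishing order of a nonzero polynomial is at most its degree divided by $q$. The average drop in rank is therefore at most $\ell(d-1)/q\le\theta$. Applying (2) and (3) with the remaining messages fixed gives
$$I(x_k;E\mid x_{\mathcal R(k)})=H(E\mid x_{\mathcal R(k)})-H(E\mid x_{\mathcal R(k)},x_k)\le\rho_k-\rho_k'+5\theta.\tag{4}$$

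Let $L'=\min_k(\rho_k-\rho'_k)$. If $q^b>K\ell d$, some point over $\mathbb F_{q^b}$ attains all the ranks $\rho_k$. The Jacobian at this point has local rows. Each message $k$ has $L'$ columns that are independent modulo the columns of $\mathcal U_k\setminus\{k\}$. Keeping only these columns gives an $\mathbb F_q$-linear code with block length $bL'$ and length $b\ell$. Thus $L'\le\ell C_{\rm lin}$.

By Fano's inequality, the left side of (4) is at least $(1-\epsilon)L-\theta$. This proves the first claim. Under the hypotheses of the second claim, $5\theta<1$, so (4) forces $L'=1$, and we may take $b=1$. ∎

## IV. Tightness of the Converses

All instances in this section have one sender. Part (a) uses the set system of Frankl and Wilson [25] and the rank-product argument of [8]. Part (c) adapts the degree reduction of Bass, Connell and Wright [26].

**Theorem 5.** *Over every field $\mathbb F_q$, the following hold.*

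*(a) If $d>1$ is a power of $p$, there are zero-error codes of degree $d$ and arbitrarily large length $\ell$, on instances with $h_q=\Omega_d(\ell^d)$ and $\log K=O_d(\log\ell)$.*

*(b) For integers $d,\ell\ge2$ and $r\ge d$, there is a code of degree $d$, length $\ell$ and advantage $q^{-r}$, on an instance with $h_q\ge(\ell-1)\binom{r-1}{d-1}$ and $K\le\ell r^d$.*

*(c) There is a zero-error code of degree $3$ with $\ell<h_q$.*

*Proof.* (a) Index the messages by the $(2d-1)$-subsets of $[n]$. Receiver $A$ knows $x_B$ exactly when $B\ne A$ and $|A\cap B|\ne d-1$. Send the coefficients of $T,\dots,T^d$ in
$$g_0=\prod_B(1+x_BT),\qquad g_i=\prod_{B\ni i}(1+x_BT),\quad i\in[n].$$
This code has degree $d$ and length $d(n+1)$. Working modulo $T^{d+1}$, receiver $A$ computes
$$g_0^{-(d-1)}\prod_{i\in A}g_i=\prod_B(1+x_BT)^{|A\cap B|-(d-1)}.$$
Removing the known factors leaves $(1+x_AT)^d=1+x_A^dT^d$, which determines $x_A$.

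The matrix $\mathbf Z(A,B)=\binom{|A\cap B|}{d-1}\bmod p$ has rank at most $\binom n{d-1}$. By Lucas' theorem, its entry is nonzero exactly when $|A\cap B|\in\{d-1,2d-1\}$. Its entrywise product with any fitting matrix is therefore diagonal and invertible. Rank is submultiplicative under entrywise products, so $h_q\ge\binom n{2d-1}/\binom n{d-1}=\Omega_d(n^d)$.

(b) Take messages $u_1,\dots,u_{r-1}$ and $x_{i,A}$, where $i\in[\ell-1]$ and $A$ is a $(d-1)$-subset of $[r-1]$. The receiver of $u_j$ knows the other $u$'s. The remaining receivers know nothing, which gives the bound on $h_q$.

Send $\sum_ju_j$ and the polynomials $f_i=\sum_Ax_{i,A}\prod_{j\in A}u_j$. Receiver $(i,A)$ outputs $f_i$. For fixed $u$, its error is a linear form in $x$, which vanishes with probability at least $1/q$. The form is zero when $u$ is the indicator vector of $A$. The advantage is thus at least $(1-1/q)q^{-(r-1)}\ge q^{-r}$.

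(c) Start from a code in (a) with $\ell<h_q$. Suppose that some $E_i$ contains a term $cg_1g_2$ of degree at least $4$, where $g_1,g_2$ are monomials of degree at least $2$. Add two messages $y_1,y_2$, known to no receiver, whose own receivers know all the old messages. Replace $E_i$ by the three symbols
$$E_i-c(y_1+g_1)(y_2+g_2),\qquad y_1+g_1,\qquad y_2+g_2.$$
All receivers can decode, and the length grows by two. Every new fitting matrix is block triangular with an additional $2\times2$ identity block, so $h_q$ grows by at least two. The chosen term has been replaced by terms of smaller degree. Repeating the step therefore ends in a cubic code with $\ell<h_q$. ∎

Part (b) matches Theorem 2 up to a factor depending only on $d$ whenever $r\ge\ell$. Parts (a) and (c), together with Theorems 2 and 3(b), give the following classification.

**Corollary 2.** *The optimal length of zero-error codes of degree $d$ over $\mathbb F_q$ equals $h_q(\mathcal G)$ for every instance if and only if $d=1$, or $d=2$ and $q$ is odd.*

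## V. Conclusions

Hyper-minrank constrains more than the linear codes for which it was introduced. Over any fixed field, encoders of bounded degree can save only polynomially, up to a $\log K$ term, whatever the decoders do. The exact converse persists for zero-error quadratic codes in odd characteristic, and for zero-error codes of any degree when the characteristic is large enough in terms of $K$, $\ell$ and $d$.

*Future directions.*

- Our exponent $c(d)$ is much larger than the lower bound of Theorem 5(a). Does the exponent $d$ suffice over every field?
- For zero-error codes with $3\le d<p$, we do not know whether more than a constant-factor loss can occur.
- For a fixed small field, is there an analogue of Theorem 1 for rates that is independent of the block length?

## Appendix: Proof of Lemma 3

We study multiplication by the leading form of $P$ in a truncated polynomial ring. Over $\mathbb F_2$, the rank of this operator is used to bound correlations in [17]; see also [16]. We reprove the inequality that we need. The use of generic points and Schur complements follows ideas from [18]–[20].

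### A. Matrices of Forms

Let $\mathbb K=\overline{\mathbb F}_p$ and $\mathcal A=\mathbb K[z_1,\dots,z_n]/(z_1^p,\dots,z_n^p)$. Homogeneous elements of $\mathcal A$ are called *forms*. Directional derivatives $\partial_v$ are well defined on $\mathcal A$. The functionals $\partial_{v^1}\cdots\partial_{v^d}$ span the dual of the space of forms of degree $d$, because all exponents are below $p$. For a matrix $\mathbf F$ of forms of degree $d$, put
$$\rho(\mathbf F)=\max_{v^1,\dots,v^d\in\mathbb K^n}\operatorname{rank}(\partial_{v^1}\cdots\partial_{v^d}\mathbf F).$$

Fix $e\in\{2,p\}$ and let $\mathcal T_m=\mathbb K[\varepsilon_1,\dots,\varepsilon_m]/(\varepsilon_1^e,\dots,\varepsilon_m^e)$. For a matrix $\mathbf F$ over $\mathcal A$ and a tuple $X=(x^1,\dots,x^m)$ of vectors in $\mathbb K^n$, define
$$\mathbf F[X;z]=\mathbf F\Big(z+\sum_a\varepsilon_ax^a\Big)=\sum_{I\in\{0,\dots,e-1\}^m}\frac{\varepsilon^I}{I!}\,\partial_X^I\mathbf F(z).$$
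The substitution is valid because its coordinates have zero $p$th power. Using a basis of $\mathcal T_m$, we regard $\mathbf F[X;z]$ as a matrix over $\mathcal A$ with $e^m$ times as many rows and columns. Its constant term is denoted by $\mathbf F[X]$.

Set
$$\tau_{\mathbf F}(m)=e^{-m}\max_X\operatorname{rank}\mathbf F[X].$$
Call $X$ *generic* for $\mathbf F$ if it attains the maximum. Such tuples form a nonempty Zariski-open set. The matrix $\mathbf F[X,v]$ is block triangular with diagonal blocks $\mathbf F[X]$. So appending a vector cannot decrease the normalized rank, and $\tau_{\mathbf F}$ is nondecreasing.

Let $X$ be generic and $t=\operatorname{rank}\mathbf F[X]$. After constant changes of row and column bases,
$$\mathbf F[X;z]=\begin{pmatrix}\mathbf I_t+\mathbf a&\mathbf b\\ \mathbf c&\mathbf f\end{pmatrix},\tag{5}$$
where $\mathbf a,\mathbf b,\mathbf c,\mathbf f$ have no constant term. Let $\mathbf F^X$ be the degree-$d$ part of the Schur complement $\mathbf S=\mathbf f-\mathbf c(\mathbf I_t+\mathbf a)^{-1}\mathbf b$.

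For every $d$-tuple $Y$, block elimination gives $\operatorname{rank}\mathbf F[X,Y]=e^dt+\operatorname{rank}\mathbf S[Y]$. The matrix $\partial_{y^1}\cdots\partial_{y^d}\mathbf F^X$ is a block of $\mathbf S[Y]$, namely the coefficient of $\varepsilon_1\cdots\varepsilon_d$. Hence
$$\rho(\mathbf F^X)\le e^{m+d}\big(\tau_{\mathbf F}(m+d)-\tau_{\mathbf F}(m)\big).\tag{6}$$

**Lemma 4.** *Take $e=2$. For each $d\ge1$ there is $D=D(d)\ge d$ such that every matrix $\mathbf F$ of forms of degree $d$, and every generic $D$-tuple $X$, satisfy*
$$\operatorname{rank}\mathbf F[X]\le2^D\tbinom Dd\rho(\mathbf F),\qquad\rho(\mathbf F^X)\le2^{D-1}\rho(\mathbf F).$$

*Proof.* The first bound holds for every $D$, since $\mathbf F[X]=\sum_{|I|=d}\varepsilon^I\partial_X^I\mathbf F$.

For a finite-dimensional $\mathcal T_m$-module $M$, let $w(M)$ be the largest dimension of a subquotient killed by all the $\varepsilon_a$. This quantity cannot increase on passing to a submodule or quotient, and it is additive over direct sums.

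Let $S_m=\binom m{\lfloor m/2\rfloor}$. Every ideal of $\mathcal T_m$ has a Gröbner basis whose leading monomials form an antichain of squarefree monomials. By Sperner's theorem, the ideal has at most $S_m$ generators. Thus $w(\mathcal T_m)\le S_m$.

We prove the lemma by induction on $d$, together with the following bound for all $m$-tuples $Y$, where $\kappa_d$ depends only on $d$:
$$w(\operatorname{im}\mathbf F[Y])\le\kappa_d\,\rho(\mathbf F)\,S_m.\tag{7}$$
For $d=0$ the image is free of rank $\rho(\mathbf F)$, so $\kappa_0=1$ works. Assume (7) in degree $d-1$.

**Step 1 (Rank increments).** Choose an $m$-tuple $X$ and a vector $v$ such that both $X$ and $(X,v)$ are generic. Let
$$\vartheta:\ker\mathbf F[X]\to\operatorname{coker}\mathbf F[X]$$
be the $\mathcal T_m$-linear map induced by $(\partial_v\mathbf F)[X]$. Then
$$\operatorname{rank}\mathbf F[X,v]=2\operatorname{rank}\mathbf F[X]+\operatorname{rank}\vartheta.$$

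Replacing $x^a$ by $x^a+\alpha v$ changes $\mathbf F[X]$ into $\mathbf F[X]+\alpha\varepsilon_a(\partial_v\mathbf F)[X]$. No $\alpha\in\mathbb K$ increases the rank. Hence the Schur complement of this pencil vanishes, and its first-order term gives $\varepsilon_a\vartheta=0$. This is Flanders' argument [18].

So $\operatorname{im}\vartheta$ is a subquotient of $\operatorname{im}(\partial_v\mathbf F)[X]$ that is killed by every $\varepsilon_a$. Since $\rho(\partial_v\mathbf F)\le\rho(\mathbf F)$, the induction hypothesis gives
$$\tau_{\mathbf F}(m+1)-\tau_{\mathbf F}(m)\le\kappa_{d-1}\rho(\mathbf F)S_m/2^{m+1}.$$
The sequence $S_m/2^m$ is nonincreasing and tends to zero. Choose $D\ge d$ with $2^dd\kappa_{d-1}S_D/2^D\le1$. Then (6) gives the second bound of the lemma.

**Step 2 (Closing the induction).** Let $X$ be a generic $D$-tuple. The degree-$d$ part of (5) is $\mathbf F\otimes\mathbf I_{2^D}$, written in the chosen bases. With subscripts denoting homogeneous parts, it equals
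$$\begin{pmatrix}0&0\\0&\mathbf F^X\end{pmatrix}+\begin{pmatrix}\mathbf a_d&\mathbf b_d\\ \mathbf c_d&\ \sum_{i=1}^{d-1}\mathbf c_i\big((\mathbf I_t+\mathbf a)^{-1}\mathbf b\big)_{d-i}\end{pmatrix}.$$
The second matrix factors over $\mathcal A$ with inner dimension $(d+1)t$. After evaluation at $Y$, its image is a subquotient of $\mathcal T_m^{(d+1)t}$.

Fix $m$, and let $\kappa$ be the least constant for which (7) holds for all $\mathbf F$ of degree $d$ and all $m$-tuples $Y$. It is finite, because $\operatorname{im}\mathbf F[Y]$ lies in a free module of rank at most $\binom md\rho(\mathbf F)$. The decomposition gives
$$2^Dw(\operatorname{im}\mathbf F[Y])\le S_m\Big(\kappa\,2^{D-1}+(d+1)2^D\tbinom Dd\Big)\rho(\mathbf F).$$
Thus $\kappa\le\kappa/2+(d+1)\binom Dd$. So (7) holds with $\kappa_d=2(d+1)\binom Dd$, independently of $m$ and $n$. ∎

### B. The Leading Form

We represent functions on $\mathbb F_p^n$ by polynomials with individual degrees below $p$. Their leading forms multiply as in $\mathcal A$, and $\Delta_x$ acts on leading forms as $\partial_x$.

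**Lemma 5.** *Let $P$ have degree exactly $d\ge2$ and leading form $\Phi$, and suppose that $|\mathbb Ee_p(P)|\ge2^{-s}$ with $s\ge1$. Draw $\lceil C_1s^2\rceil$ independent random vectors from $\mathbb F_p^n$, where $C_1=C_1(p,d)$. With probability at least $1-2^{-s}$, the form $\Phi$ lies in the $\mathbb F_p$-algebra generated by its derivatives of positive order along these vectors.*

*Proof.* For an $m$-tuple $X$ over $\mathbb K$, let $\mathcal P(X)$ be the $\mathbb K$-algebra generated by the derivatives of $\Phi$ of positive order along $X$. Its degree-$d$ part $\mathcal P_d(X)$ is spanned by at most $(m+1)^{d^2}$ products. Each product has degree at most $d^2$ in the coordinates of $X$. Implied constants below depend only on $p$ and $d$.

**Step 1 (Bias gives a rank deficit).** Take $e=p$. Some fibre $\{P=\gamma\}$ has density at least $1/p+2^{-s}/(2p)$. Its size is the dimension of
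$$\mathbb K[z]/(z_1^p-z_1,\dots,z_n^p-z_n,\ P-\gamma).$$
Passing to leading forms bounds this dimension by $\dim\mathcal A/(\Phi)$.

Append the standard basis to any tuple $X$ and change the $\varepsilon$-variables linearly. The resulting operator is a direct sum of copies of multiplication by $\Phi$ on $\mathcal A$. Therefore, for every $m$,
$$\tau_\Phi(m)\le1-\tfrac1p-\tfrac{2^{-s}}{2p}.\tag{8}$$

Let $X$ be an $m$-tuple that is generic for $\Phi,\dots,\Phi^{p-1}$. Since $\Phi^p=0$, the operator $\Phi[X]$ has nilpotent Jordan blocks of size at most $p$. Let $p^mn_j$ be the number of blocks of size $j$, and put
$$g(m)=\sum_{a=1}^{p-1}\Big(\frac{p-a}p-\tau_{\Phi^a}(m)\Big).$$
The $a$th summand equals $\sum_jn_j\min(j,a)(p-\max(j,a))/p$. It is nonnegative, nonincreasing in $m$, and at most $p\sum_{j<p}n_j$. Hence some $a<p$ has $n_a\ge g(m)/p^3$. By (8), $2^{-s}/(2p)\le g(m)\le p$.

Take $D$ from Lemma 4 and let $\eta=\big(8p^{d+3}\binom Dd\big)^{-1}$. The sequence $g(0),g(d),g(2d),\dots$ can shrink by the factor $1-\eta$ only $O(s)$ times. We can therefore fix $m=O(s)$ with $g(m)-g(m+d)\le\eta g(m)$. For this $m$ and the corresponding $a$,
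$$\tau_{\Phi^a}(m+d)-\tau_{\Phi^a}(m)\le\eta p^3n_a.\tag{9}$$

**Step 2 (An initial matrix).** Let $\mathbf F_0=(\Phi^a)^X$. Expanding $\Phi[X;z]^a$ gives
$$\mathbf F_0=\Phi\,\mathbf B_0+\mathbf N_0,$$
where the entries of $\mathbf N_0$ lie in $\mathcal P_d(X)$. The constant matrix $\mathbf B_0$ represents the map $\ker\Phi[X]^a\to\operatorname{coker}\Phi[X]^a$ induced by $a\Phi[X]^{a-1}$.

A Jordan block contributes one to the rank of this map if its size is $a$, and zero otherwise. So $b_0:=\operatorname{rank}\mathbf B_0=p^mn_a>0$. By (6) and (9),
$$\rho_0:=\rho(\mathbf F_0)\le b_0\Big/\Big(8\tbinom Dd\Big).$$

**Step 3 (Iteration).** Now take $e=2$. Choose a $D$-tuple $X_i$ that is generic for $\mathbf F_i$, and put $\mathbf F_{i+1}=\mathbf F_i^{X_i}$. By the Leibniz rule,
$$\mathbf F_i=\Phi\,\mathbf B_i+\mathbf N_i,$$
where the entries of $\mathbf N_i$ lie in $\mathcal P_d(X,X_0,\dots,X_{i-1})$.

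Up to changes of bases, $\mathbf B_{i+1}$ is obtained from $\mathbf B_i\otimes\mathbf I_{2^D}$ by deleting $\operatorname{rank}\mathbf F_i[X_i]$ rows and as many columns. Lemma 4 therefore gives
$$2^{-Di}\rho(\mathbf F_i)\le2^{-i}\rho_0,\qquad 2^{-Di}\operatorname{rank}\mathbf B_i\ge b_0-4\tbinom Dd\rho_0\ge b_0/2.\tag{10}$$

Choose $i=O(s)$ so that $2^i>Q+1$, where $m'=m+Di$ and $Q=(m'+1)^{d^2}$. Let $Z=(X,X_0,\dots,X_{i-1})$, and suppose that $\Phi\notin\mathcal P_d(Z)$.

Then some linear functional takes the value $1$ on $\Phi$ and vanishes on $\mathcal P_d(Z)$. On the span of $\Phi$ and $\mathcal P_d(Z)$, it is a combination of at most $Q+1$ functionals $\partial_{v^1}\cdots\partial_{v^d}$. Applied entrywise, it sends $\mathbf F_i$ to $\mathbf B_i$. Thus $\operatorname{rank}\mathbf B_i\le(Q+1)\rho(\mathbf F_i)$, which contradicts (10). We conclude that $\Phi\in\mathcal P_d(Z)$.

**Step 4 (Random vectors).** Each block of $Z$ was chosen freely from a nonempty open set, given the earlier blocks. So $\Phi\in\mathcal P_d(Z)$ for a Zariski-dense set of $m'$-tuples.

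Let $u\le Q$ be the maximum of $\dim\mathcal P_d(Z)$. The condition $\dim(\mathcal P_d(Z)+\mathbb K\Phi)\le u$ is closed, so it holds for all $Z$. Hence $\Phi\in\mathcal P_d(Z)$ whenever $\dim\mathcal P_d(Z)=u$. This happens whenever a certain nonzero minor, of degree at most $d^2Q$ in $Z$, does not vanish.

Choose $Z$ at random over $\mathbb F_{p^b}$, with $b=O(s)$ and $d^2Q/p^b\le2^{-s}$. By the Schwartz–Zippel lemma, $\Phi\in\mathcal P_d(Z)$ with probability at least $1-2^{-s}$.

Expanding $Z$ in a basis of $\mathbb F_{p^b}$ gives $bm'=O(s^2)$ independent random vectors over $\mathbb F_p$. The form $\Phi$ lies in the $\mathbb K$-span of products of derivatives along these vectors. All these forms are defined over $\mathbb F_p$, so $\Phi$ also lies in their $\mathbb F_p$-span. ∎

### C. Induction on the Degree

*Proof of Lemma 3.* A biased affine function is constant, which settles $d=1$. By induction, we may assume that $\deg P=d\ge2$.

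For a subspace $\mathcal X$, let $\mathcal D(\mathcal X)$ be the span of the functions $\Delta_xP$, $x\in\mathcal X$. Its elements have degree at most $d-1$, and its dimension is at most $(\dim\mathcal X+1)^d$. Since $\Delta_y\Delta_x=\Delta_{x+y}-\Delta_x-\Delta_y$, it contains all iterated differences along $\mathcal X$ and is invariant under translation by $\mathcal X$.

Let $\mathcal X_1$ be spanned by the first $\lceil C_1s^2\rceil$ random vectors. Suppose that the conclusion of Lemma 5 holds. In the homogeneous expression for $\Phi$, replace the derivatives of $\Phi$ by the corresponding differences of $P$. This gives a function $G$ that is a polynomial of degree at most $d$ in elements of $\mathcal D(\mathcal X_1)$, with $\deg(P-G)\le d-1$.

Fourier expansion writes $e_p(G)$ as a combination of the functions $e_p(F)$, $F\in\mathcal D(\mathcal X_1)$, with coefficients of modulus at most one. So for some such $F$, the function $P'=P-G+F$ satisfies
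$$\deg P'\le d-1,\qquad|\mathbb Ee_p(P')|\ge2^{-s'},\qquad s\le s'=O_{p,d}(s^{2d}).$$

Apply the induction hypothesis to $P'$ and the span $\mathcal X_2$ of the remaining vectors, which are independent of $P'$. There are enough of them if $c_0(d)=2d\,c_0(d-1)$ and $C_0$ is large. Except with probability $(d-1)2^{-s}$, the function $P'$ is a polynomial of degree at most $(d-1)!$ in the functions $\Delta_xP'$, $x\in\mathcal X_2$.

By translation invariance, each of these functions is a polynomial of degree at most $d$ in elements of $\mathcal D(\mathcal X_1+\mathcal X_2)$. Hence $P=P'+G-F$ is a polynomial of degree at most $d!$ in such elements. The total failure probability is at most $d2^{-s}$. ∎
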